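# Scenario and time complexity of a nonlinear optimal control problem with uncertain parameters

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal control; Global optimization; Scenario reduction; Computational complexity; Search theory

## Abstract

We consider optimal control problems with deterministic nonlinear dynamics whose cost is the expectation of a nonlinear function of a time integral. The main example is the search for a moving target. We assume that the integrand depends on the trajectory only through an output of relative degree $m$, is smooth in that output, and has $j\ge1$ bounded time derivatives. No regularity in the uncertain parameter is assumed. Put $s=m+j$. If the outer function is entire, then $M$ scenarios adapted to the distribution approximate the cost uniformly over all controls with error $M^{-s-1/2+o(1)}$, whatever the dimension of the parameter. If the outer function has a locally Lipschitz gradient, then a control within $\epsilon$ of the *global* optimum can be computed from samples, with high probability, in $\exp(\epsilon^{-1/(2s+1)+o(1)})$ operations. Both exponents are optimal in the worst case for planar search by a Dubins vehicle or a chain of integrators with any fixed smooth, rapidly decreasing radial sensor. Optimality of the second exponent assumes the exponential time hypothesis. For a Dubins vehicle and targets of bounded speed, the two laws are $M^{-7/2+o(1)}$ and $\exp(\epsilon^{-1/7+o(1)})$.

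## 1. Introduction

Optimal control problems with uncertain parameters are usually solved in two stages. The expectation is replaced by a weighted sum over finitely many scenarios, and the resulting problem is passed to a nonlinear programming solver. Phelps, Gong, Royset, Walton, and Kaminer (2014) justified the first stage for a class of problems with known dynamics and uncertain cost. We study this class in the case where the integrand does not depend explicitly on the control.

**Problem B.** Over all measurable controls $u:[0,1]\to U$, minimize
$$
J(u)=\int_\Omega\big[F(x(1),\omega)+G(z_u(\omega))\big]P(d\omega),\qquad z_u(\omega)=\int_0^1 r(q(t),t,\omega)\,dt,
$$
where $\dot x=f(x,u)$, $x(0)=x_0\in\mathbb R^{n_x}$, and $q=\psi_0(x)\in\mathbb R^d$ is an output.

Here $U\subset\mathbb R^{n_u}$, the function $r$ takes values in $\mathbb R^K$, $G:\mathbb R^K\to\mathbb R$, and $(\Omega,P)$ is an arbitrary probability space.

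The motivation comes from optimal search. Suppose that a searcher at $q(t)$ detects a target at $y(t,\omega)$ at the rate $\tilde r(q(t)-y(t,\omega))$. The search then fails with probability
$$
J(u)=\int_\Omega\exp\Big(-\int_0^1\tilde r\big(q(t)-y(t,\omega)\big)\,dt\Big)P(d\omega).\tag{1}
$$

Phelps et al. (2014) show that limits of global minimizers of the scenario problems are global minimizers of Problem B. Two questions remain: how many scenarios does a given accuracy require, and how much work does it take to find a global minimizer to that accuracy?

On the first question, Phelps et al. (2014, Remark 5) observe that quadrature becomes too expensive when $\omega$ has high dimension. The usual remedy is Monte Carlo sampling (Phelps, Royset, & Gong, 2016). It has the dimension-free rate $M^{-1/2}$, which has been established also for uncertain dynamics (Aronna, Machado, & Sierra, 2026; Javeed & Milz, 2026; Melnikov & Milz, 2024).

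On the second question, the algorithms of Foraker, Royset, and Kaminer (2016) for continuous search converge to stationary points. Search on a graph is NP-hard (Trummel & Weisinger, 1986). It is treated by mixed-integer programming (Lejeune, Royset, & Ma, 2023), or within a logarithmic factor by submodular orienteering (Chekuri & Pál, 2005). Houska and Chachuat (2019) give run-time upper bounds for complete search in Hilbert space. We are not aware of earlier matching upper and lower bounds for Problem B or for (1).

This paper answers both questions in terms of the number $s=m+j$, where $m$ is the relative degree of $q$ and $j$ is the number of bounded time derivatives of $r$. The assumptions, which include smoothness of $r$ in $q$, are stated in Section 2. In Section 3 we obtain the dimension-free rate $M^{-s-1/2+o(1)}$ for entire $G$, with nodes that depend on $P$. In Section 4 we solve Problem B globally in $\exp(\epsilon^{-1/(2s+1)+o(1)})$ operations, for any $G$ with a locally Lipschitz gradient. In Section 5 we show that neither exponent can be improved for (1), in the worst case over target distributions. The time lower bound assumes the exponential time hypothesis. Both lower bounds hold for the vehicle and the sensor used by Phelps et al. (2014), even when the targets are arbitrarily slow.

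The exponent $2s+1$ has a short explanation. Between two suitably defined waypoints a time $h$ apart, the choice of route changes $z_u$ by $O(h^{s+1})$. The first-order effect of this choice on $J$ can be optimized by dynamic programming. What remains is a second-order effect of size $h^{2s+2}$ in each of $1/h$ intervals. We show that this remainder can encode the maximum cut of a graph with $1/h$ vertices.

## 2. Discretization of Problem B

We impose the following conditions.

**Assumption 1.** The set $U$ is compact, and $f$ is bounded and Lipschitz on $\mathbb R^{n_x}\times U$. For an integer $m\ge1$ there are Lipschitz maps $\psi_0,\dots,\psi_{m-1}$ such that $q^{(i)}(t)=\psi_i(x(t))$, $0\le i<m$, along every trajectory.

Thus $q$ has relative degree at least $m$, and the outputs form a bounded subset of $W_{m,\infty}$. If $f$ is only locally Lipschitz and all trajectories stay in a compact set, a cutoff makes $f$ bounded and Lipschitz.

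**Assumption 2.** The functions $r$ and $F$ are measurable in $\omega$. For an integer $j\ge1$, every multi-index $\gamma$ and every $0\le i\le j$, the weak derivatives $\partial_t^i\partial_q^\gamma r$ and $\partial_x^\gamma F$ are bounded on bounded sets, uniformly in $\omega$.

Throughout, $s=m+j$. The positive constants $C$ and $c$ may change from line to line. They depend on the control system, on $G$ and on the bounds in Assumption 2, but not otherwise on $\Omega$ or $P$.

An *$M$-node rule* consists of at most $M$ nodes $\omega_i\in\Omega$ and real weights $\alpha_i$. It is *positive* if the weights are positive and sum to one.

**Problem B$^M$.** Under the constraints of Problem B, minimize
$$
J^M(u)=\sum_i\alpha_i\big[F(x(1),\omega_i)+G(z_u(\omega_i))\big].
$$

The *error* of a rule is $\sup_u|J^M(u)-J(u)|$. If the error is $e$, every $\epsilon$-optimal control for Problem B$^M$ is $(\epsilon+2e)$-optimal for Problem B. No convergent subsequence of controls is needed for this conclusion.

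**Example 1.** A *planar search model* is an instance of (1) with the following fixed ingredients.

- The vehicle starts at the origin. It is either a Dubins vehicle,
$$\dot q=v(\cos x_3,\sin x_3),\qquad \dot x_3=u,\qquad x_3(0)=0,\qquad |u|\le\bar u,$$
for which $m=2$, or a chain of integrators $q^{(m)}=u\in\mathbb R^2$, $|u|\le\bar u$, with zero initial state. Here $v,\bar u>0$.
- The sensor $\tilde r\ge0$ is a nonzero, radially symmetric Schwartz function on $\mathbb R^2$. Gaussian sensors and the Poisson scan model are of this type.
- There are an integer $j\ge1$ and a bound $V>0$. A target track is *admissible* if $\|y^{(i)}\|_\infty\le V$ for $1\le i\le j$.

Assumptions 1–2 hold with the same bounds for every distribution of admissible tracks, and $G(z)=e^{-z}$ is entire. A Dubins vehicle with targets of bounded speed has $s=3$.

## 3. Convergence rate of Problem B$^M$

We first separate the control from the parameter. The use of summability of a series expansion to obtain dimension-free rates follows Cohen, DeVore, and Schwab (2011). Here the summability comes from the regularity of trajectories in time.

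**Lemma 1.** *Suppose that Assumptions 1–2 hold and that $G$ extends to an entire function on $\mathbb C^K$. Let $1/(s+1)<p<1$. Then*
$$
F(x(1),\omega)+G(z_u(\omega))=\sum_{i\ge1}a_i\,\sigma_i(u)\,\zeta_i(\omega),\tag{2}
$$
*where $|\sigma_i|\le1$, $|\zeta_i|\le1$, each $\zeta_i$ is measurable, and $0\le a_i\le Ci^{-1/p}$.*

**Proof.** For a function $H(u,\omega)$, let $[H]$ be the infimum of $\sum a_i^p$ over all expansions $H=\sum a_i\sigma_i\zeta_i$ with $a_i\ge0$ and factors bounded by one. Adding and multiplying expansions gives
$$
\Big[\sum_nH_n\Big]\le\sum_n[H_n],\qquad [aH]=|a|^p[H],\qquad [HH']\le[H][H'].
$$
The Taylor coefficients $G_\gamma$ of an entire function satisfy $\sum_\gamma|G_\gamma|^pR^{|\gamma|}<\infty$ for every $R$. It is therefore enough to bound $[F]$ and $[z]$, for each component $z$ of $z_u$. Sorting the coefficients of the resulting expansion then gives $a_i\le Ci^{-1/p}$.

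Multiply $r$ by a smooth cutoff in $q$ that equals one on the reachable outputs. Expand the product in a real Fourier series $\sum_{k\in\mathbb Z^d}r_k(t,\omega)e_k(q)$ on a large cube. By Assumptions 1–2, for every $l$,
$$
\|r_k(\cdot,\omega)\|_{W_{j,\infty}}\le C_l(1+|k|)^{-l},\qquad \|e_k\circ q\|_{W_{m,\infty}}\le C(1+|k|)^m.
$$
The same expansion in $x$ shows that $[F]\le C$.

The space $L_2(0,1)$ has an orthonormal basis consisting of $s$ polynomials and, for each dyadic interval $I$, of $s$ functions that are supported in $I$ and orthogonal to all polynomials of degree less than $s$ (Alpert, 1993). If $\phi$ is a basis function attached to $I$ and $1\le i\le s$, Taylor's theorem gives $|\langle g,\phi\rangle|\le|I|^{i+1/2}\|g^{(i)}\|_\infty$. By Parseval's identity,
$$
z=\sum_k\sum_\phi\langle e_k\circ q,\phi\rangle\,\langle r_k(\cdot,\omega),\phi\rangle .
$$
Each term is a function of $u$ times a function of $\omega$. Hence
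$$
[z]\le C\sum_k(1+|k|)^{(m-l)p}\sum_I|I|^{(s+1)p}.
$$
The first sum converges for large $l$. The second converges because $(s+1)p>1$. □

**Theorem 1.** *Suppose that Assumptions 1–2 hold and that $G$ is entire. Let $\beta<s+1/2$. For every $P$ and every $M\ge1$ there is a positive $M$-node rule with*
$$
\sup_u|J^M(u)-J(u)|\le C_\beta M^{-\beta}.
$$

**Proof.** Choose $p$ in Lemma 1 with $1/p-1/2\ge\beta$. By (2), the costs under two measures $P'$ and $P''$ differ uniformly by at most
$$
\operatorname{dist}(P',P'')=\sum_ia_i\Big|\int\zeta_i\,d(P'-P'')\Big|.
$$
The empirical measure of $M_0$ independent samples has expected distance at most $M_0^{-1/2}\sum a_i$ from $P$. We may therefore start with some finite positive rule at distance at most $M^{-\beta}$ from $P$. We now remove nodes in stages.

Consider a positive rule with $M'\ge12$ nodes. Put $n=\lfloor M'/2\rfloor$ and $l=\lfloor n/6\rfloor$. Let $\omega_1,\dots,\omega_n$ be the lightest nodes, whose weights are at most $1/n$. Define
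$$
v_i=(\alpha_k\zeta_i(\omega_k))_{k\le n},\qquad B=\sum_{i>l}a_i,\qquad S=\sum_{i>l}a_iv_iv_i^T .
$$
Then $|v_i|^2\le1/n$, $\operatorname{tr}S\le B/n$ and $B\le Cl^{1-1/p}$.

Let $W\subset\mathbb R^n$ be the orthogonal complement of the vector $(\alpha_k)_{k\le n}$, of $v_1,\dots,v_l$, and of $l$ leading eigenvectors of $S$. Its dimension is at least $n-2l-1\ge n/2$. A vertex $\xi$ of the polytope $W\cap[-1,1]^n$ therefore has at least $n/2$ coordinates equal to $\pm1$. After replacing $\xi$ by $-\xi$ if necessary, at least $n/4$ of them equal $-1$.

Replace $\alpha_k$ by $\alpha_k(1+\xi_k)$ for $k\le n$, and discard the nodes of weight zero. The new rule is positive and has at most $11M'/12$ nodes. Since $\xi^TS\xi\le|\xi|^2\operatorname{tr}S/l\le B/l$, its distance from the old rule is
$$
\sum_{i>l}a_i|v_i\cdot\xi|\le\big(B\,\xi^TS\xi\big)^{1/2}\le Bl^{-1/2}\le C(M')^{1/2-1/p}.
$$
If $M\ge12$, repeat this step until at most $M$ nodes remain. The node counts decrease geometrically, so the distances sum to at most $CM^{1/2-1/p}$. For $M<12$, use a single node and enlarge the constant. □

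**Remark 1.** The reduction step is a Carathéodory-type recombination, as used for kernel quadrature by Hayakawa, Oberhauser, and Lyons (2022). Moving orthogonally to leading eigenvectors is a device from discrepancy theory (Levy, Ramadas, & Rothvoss, 2017).

## 4. Global solution of Problem B$^M$

We append to $x$ the running moments
$$
w_{\gamma,i}(t)=\int_0^tq(t')^\gamma\,(t')^i\,dt',\qquad|\gamma|+i<s,
$$
and write $w$ for the enlarged state. Since $w_{0,0}=t$, it obeys an autonomous equation $\dot w=\hat f(w,u)$. After a cutoff, $\hat f$ is bounded and Lipschitz. The dimension of $w$ does not depend on $M$. A *waypoint* is a prescribed value of $w$ at a prescribed time.

**Lemma 2.** *Suppose that Assumptions 1–2 hold. For any two trajectories $w,\tilde w$, any $0\le t_0<t_1\le1$ and any $\omega$,*
$$
\Big|\int_{t_0}^{t_1}\big[r(q,t,\omega)-r(\tilde q,t,\omega)\big]dt\Big|\le C\big((t_1-t_0)^{s+1}+e\big),
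$$
*where $e=|w(t_0)-\tilde w(t_0)|+|w(t_1)-\tilde w(t_1)|$.*

**Proof.** Put $h=t_1-t_0$ and note that $e\le C$. By Assumption 1 and Taylor's theorem, $|q-\tilde q|\le C(e+h^m)$ on $[t_0,t_1]$.

Expand $r$ in $t$ about $t_0$ to degree $j-1$. The remainder has $q$-gradient $O(h^j)$, so it contributes at most $Ch^{j+1}(e+h^m)$.

Next expand the coefficient of $(t-t_0)^i$ in $q$ about $q(t_0)$, to degree $s-1-i$. Along either trajectory the resulting remainder is $O(h^i(e+h)^{s-i})=O(e+h^s)$. It contributes at most $Ch(e+h^s)$.

What is left is a polynomial in $(q,t)$ of degree less than $s$ with bounded coefficients. Its integral is a fixed linear function of the increment of $w$ over $[t_0,t_1]$, so it contributes at most $Ce$. □

We next discretize time. Let $N\ge2$ be a power of two, and set
$$
h=1/N,\qquad\nu=h^{2s+2},\qquad\tau=\nu^{n_u+2}.
$$
Let $U_\nu\subset U$ be a $\nu$-net with $O(\nu^{-n_u})$ points. We build a layered graph whose vertices at times $0,\tau,\dots,1$ lie on the grid of mesh $\tau^2$. The initial vertex is $w(0)$ rounded to the grid. From each vertex $w$, each value $u\in U_\nu$ gives an edge to the rounded point $w+\tau\hat f(w,u)$. Only reachable vertices are kept. The size of the graph is polynomial in $N$. A path $\pi$ from time $0$ to time $1$ defines a piecewise constant control $u_\pi$.

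Fix a positive rule. Let $\mathcal H$ be the space of $\mathbb R^K$-valued functions on its nodes, with $\|z\|^2=\sum\alpha_i|z(\omega_i)|^2$. An edge leaving the state $x$ at time $t$ carries the vector $\tau r(\psi_0(x),t,\cdot)\in\mathcal H$. The vector of a path or subpath, written $Z(\pi)$, is the sum of its edge vectors. With $x_\pi$ the final state of $\pi$, put
$$
\Phi(z)=\sum_i\alpha_iG(z(\omega_i)),\qquad\tilde J(\pi)=\sum_i\alpha_iF(x_\pi,\omega_i)+\Phi(Z(\pi)).
$$
In the rest of this section $\nabla G$ is locally Lipschitz. After a cutoff outside the relevant bounded set, $\nabla\Phi$ is globally Lipschitz on $\mathcal H$, with a constant $L>0$ independent of the rule.

**Lemma 3.** *Under Assumptions 1–2, the following statements hold.*

*(i) Every path satisfies $|\tilde J(\pi)-J^M(u_\pi)|\le C\nu$.*

*(ii) For every control $u$ there is a path $\pi$ such that the values of $F+G$ under $u$ and $u_\pi$ differ by at most $C\nu$ for all $\omega\in\Omega$.*

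*(iii) If two subpaths join the same two vertices, at times $t_0$ and $t_1\ge t_0+h^2$, their vectors differ by at most $C_1(t_1-t_0)^{s+1}$.*

**Proof.** The rounded Euler step has local error $O(\tau^2)$. By Gronwall's inequality, the vertices of $\pi$ lie within $O(\tau)$ of the trajectory of $u_\pi$. The vector of any subpath is then within $O(\tau)$ of the corresponding integral of $r$. This proves (i). For (iii), extend both subpaths to full paths and apply Lemma 2 with $e=O(\tau)$, noting that $\tau\le\nu\le(t_1-t_0)^{s+1}$.

For (ii), round the values of $u$ to $U_\nu$. In each interval $[k\nu,(k+1)\nu]$, assign the time steps to the values in $U_\nu$ so that each value is used for the same total time as before, up to an error $\tau$. For a bounded Lipschitz function $g$, these changes alter $\int_0^tg(t',u(t'))\,dt'$ by $O(\nu+\tau\nu^{-n_u-1})=O(\nu)$, uniformly in $t$. Take $g(t,\cdot)=f(x(t),\cdot)$, where $x$ is the trajectory of $u$. Gronwall's inequality shows that the two trajectories differ by $O(\nu)$, and (ii) follows. □

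To handle nonconvex $G$ we need a short list of candidates for $Z(\pi)$. We obtain it by Maurey's sampling argument (Pisier, 1981), used in the manner of exhaustive sampling (Arora, Karger, & Karpinski, 1999).

**Lemma 4.** *Under Assumptions 1–2, one can list $\exp(O(N\log N))$ uniformly bounded vectors of $\mathcal H$, in $M\exp(O(N\log N))$ operations, so that every $Z(\pi)$ is within $Ch^{s+1/2}$ of one of them.*

**Proof.** For every pair of vertices joined by a subpath, fix one such subpath. Given $\pi$ and a dyadic interval $I$ with $|I|\ge h^2$, let $Z_I$ be the vector of the fixed subpath between the vertices of $\pi$ at the two ends of $I$.

For $h^2<|I|\le h$, put $d_I=Z_{I'}+Z_{I''}-Z_I$, where $I'$ and $I''$ are the halves of $I$. Lemma 3(iii) gives $\|d_I\|\le\rho_I:=C_1|I|^{s+1}$. By telescoping and the same lemma,
$$
\Big\|Z(\pi)-\sum_{|I|=h}Z_I-\sum_{h^2<|I|\le h}d_I\Big\|=\Big\|Z(\pi)-\sum_{|I|=h^2}Z_I\Big\|\le C_1h^{2s}.
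$$

Let $S=\sum\rho_I\le2C_1h^s$. Draw $N$ intervals independently with probabilities $\rho_I/S$. The average of the $N$ vectors $Sd_I/\rho_I$ has mean $\sum d_I$ and mean square deviation at most $S^2/N$. Some outcome is therefore within $2C_1h^{s+1/2}$ of the mean.

Adding $\sum_{|I|=h}Z_I$ to this outcome gives the required approximation of $Z(\pi)$. It is determined by $N+1$ vertices and $N$ triples of vertices. We list the vectors given by all such choices. □

**Theorem 2.** *Suppose that Assumptions 1–2 hold and that $\nabla G$ is locally Lipschitz. Let $0<\epsilon<1/2$. Count arithmetic operations, evaluations of the data, and generation of points of $U_\nu$ as unit operations.*

*(a) For every positive $M$-node rule, a deterministic algorithm finds a control with $J^M(u)\le\inf J^M+\epsilon$, and the value $\inf J^M$ to within $\epsilon$, in at most*
$$
M\exp\big(C\epsilon^{-1/(2s+1)}\log(1/\epsilon)\big)
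$$
*operations.*

*(b) For every $P$, the algorithm can be run on $M=\epsilon^{-O(1)}$ independent samples so that $J(u)\le\inf J+\epsilon$ with probability at least $1-\epsilon$.*

**Proof.** (a) Put $\delta=C_1h^{s+1}$. Enumerate all pairs consisting of a vector $\hat z$ from Lemma 4 and a sequence of waypoints at times $0,h,\dots,1$ that lies on some path. There are $\exp(O(N\log N))$ pairs. For each pair, consider
$$
\Psi(z)=\Phi(z)+\tfrac L2\|z-\hat z\|^2 .
$$
This function is convex, and its gradient is $2L$-Lipschitz.

Start with any path $\pi$ through the waypoints, and let $g=\nabla\Psi(Z(\pi))$. Give each edge a weight equal to the inner product of $g$ with its vector. Between each two consecutive waypoints, compute a subpath of least weight by dynamic programming. If one of these subpaths lowers the weight by more than $2L\delta^2$, substitute it into $\pi$, update $g$, and repeat.

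A substitution changes $Z(\pi)$ by a vector of norm at most $\delta$, by Lemma 3(iii). It therefore lowers $\Psi$ by at least $2L\delta^2-L\delta^2$. The iteration stops after $O(\delta^{-2})$ substitutions. At that point convexity gives, for every path $\pi'$ through the same waypoints,
$$
\Psi(Z(\pi'))\ge\Psi(Z(\pi))+\langle g,Z(\pi')-Z(\pi)\rangle\ge\Psi(Z(\pi))-2NL\delta^2.\tag{3}
$$
Among the final paths for all pairs, return one with the smallest $\tilde J$.

Let $\pi^*$ minimize $\tilde J$. One of the pairs has the waypoints of $\pi^*$ and satisfies $\|Z(\pi^*)-\hat z\|\le Ch^{s+1/2}$. The path $\pi$ obtained for this pair has the same terminal cost as $\pi^*$. Since $\Phi\le\Psi$, (3) gives
$$
\tilde J(\pi)\le\tilde J(\pi^*)+\tfrac L2\|Z(\pi^*)-\hat z\|^2+2NL\delta^2\le\tilde J(\pi^*)+Ch^{2s+1}.
$$
By Lemma 3(i)–(ii), the returned control and value have error $O(h^{2s+1})$. Take $N$ of order $\epsilon^{-1/(2s+1)}$.

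(b) The graph does not depend on the sample, and it has $\exp(N^{O(1)})$ paths. By Hoeffding's inequality and a union bound, $N^{O(1)}$ samples give $|J^M(u_\pi)-J(u_\pi)|\le\nu$ for all $\pi$, with probability at least $1-\epsilon$. By Lemma 3(ii), the error of the rule is then $O(\nu)$. Now apply (a), enlarging $N$ by a constant factor. □

**Remark 2.** For convex $G$ one may take $\Psi=\Phi$. The edge weights are then $\tau$ times the running cost in the Hamiltonian of Phelps et al. (2014, Eq. (10)). Inequality (3) is thus a sufficient condition for near-optimality among paths with given waypoints, and it complements their necessary condition. The underlying near-convexity of sums of many small sets is the Shapley–Folkman phenomenon (Aubin & Ekeland, 1976; Bonnans, Liu, Oudjane, Pfeiffer, & Wan, 2023). Improving one time block at a time is familiar in search theory (Washburn, 1983).

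**Remark 3.** Evaluation errors of size $O(\nu)$ are absorbed in Lemma 3, and an error $o(\delta)$ in $g$ changes the gain of a substitution by $o(\delta^2)$. Hence $O(\log N)$ digits suffice. If the data can be evaluated to accuracy $\nu$ in time polynomial in $1/\nu$ and the input length, and $U_\nu$ can be listed in such time, Theorem 2(a) also holds on a Turing machine, up to a factor polynomial in the input length.

## 5. Application to optimal search

We return to Example 1 and show that both exponents are sharp. For a fixed planar search model, let $E_M$ be the supremum, over all distributions of admissible tracks, of the infimum of the errors of $M$-node rules. As in Section 2, the nodes are chosen among the possible tracks $y(\cdot,\omega)$, $\omega\in\Omega$. The weights may be any real numbers.

The exponential time hypothesis (ETH) asserts that, for some $c>0$, no deterministic algorithm decides 3-SAT with $n$ variables in time $O(2^{cn})$. We use the following known consequence.

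**Fact.** *Under ETH there are constants $\Delta$ and $\delta_0>0$ with the following property. For no $\theta<1$ can the maximum cut of $n$-vertex graphs with degrees at most $\Delta$ be computed to within $\delta_0n$ in time $\exp(O(n^\theta))$.*

This combines the sparsification lemma (Impagliazzo, Paturi, & Zane, 2001), the quasi-linear PCP theorem (Dinur, 2007), and the linear-size reductions of Papadimitriou and Yannakakis (1991). See Fotakis, Lampis, and Paschos (2016, Section 6).

**Theorem 3.** *Fix a planar search model as in Example 1, and let $s=m+j$.*

*(a) For every $\beta<s+1/2$ and every $M\ge1$,*
$$
cM^{-s-1/2}\le E_M\le C_\beta M^{-\beta}.
$$

*(b) Suppose that $v$ and $\bar u$ are rational, and that $\tilde r$ can be evaluated to accuracy $\epsilon$ in time polynomial in $1/\epsilon$ and the length of its argument. Let the input be a list of admissible piecewise polynomial tracks and their probabilities, with rational data of total length $\mathcal L$. The least probability of non-detection can be computed to within $\epsilon$, together with an $\epsilon$-optimal control, in time*
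$$
\mathcal L^{O(1)}\exp\big(C\epsilon^{-1/(2s+1)}\log(1/\epsilon)\big).
$$
*If ETH holds and $0<\theta<1/(2s+1)$, no deterministic algorithm computes this probability to within $\epsilon$ in time $\mathcal L^{O(1)}\exp(O(\epsilon^{-\theta}))$.*

The upper bounds follow from Theorems 1–2 and Remark 3. The cost of a given piecewise constant control can be evaluated in polynomial time, so the lower bound in (b) also applies to finding such a control that is $\epsilon$-optimal.

Both lower bounds use the same family of maneuvers. Choose the unit of length so that $v\bar u=1$ for the Dubins vehicle and $\bar u=1$ for the integrators. Then $|q_2^{(m)}|\le1$ for every control. Divide $[0,1]$ into $N$ cells of length $h=1/N$, where $N$ is now any integer. Define the scaled lateral offset
$$
\xi(t)=h^{-m}q_2(ht),\quad0\le t\le N,\qquad\xi_k=\xi(k+\cdot)|_{[0,1]},\quad0\le k<N.
$$
Each $\xi_k$ belongs to $\mathcal K=\{g\in W_{m,\infty}(0,1):|g^{(m)}|\le1\}$.

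Let $T_i=\pm1$ be the Thue–Morse signs, so that $T_i=1$ exactly when $i$ has an even number of binary ones. The sum below is an $l$-fold finite difference with steps $\tau,2\tau,\dots,2^{l-1}\tau$. This gives a form of Prouhet's identity (Allouche & Shallit, 1999):
$$
\Big|\sum_{0\le i<2^l}T_i\,g(a+i\tau)\Big|\le C_l\,\tau^l\sup|g^{(l)}|.\tag{4}
$$
Define $b$ on $[0,1]$ by $b^{(m)}(t)=T_{\lfloor2^{s+1}t\rfloor}$ and zero initial data. For $\sigma\in\{\pm1\}^N$, let $u^\sigma$ apply the turning rate, or lateral input, $\sigma_k\bar u\,b^{(m)}(t/h-k)$ in cell $k$.

Since $T_{2^mi+i'}=T_iT_{i'}$ for $i'<2^m$, cell $k$ consists of $2^{j+1}$ congruent swerves, to the sides $\sigma_kT_0,\sigma_kT_1,\dots$. Each swerve returns the vehicle to the axis $q_2=0$, with its initial heading or to its initial state. For the integrators this follows from (4) with $l=m$. For the Dubins vehicle the control pattern is $+,-,-,+$, and the heading is odd about the middle of the swerve. Consequently $q_1$ and $|q_2|$ do not depend on $\sigma$, and
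$$
\xi_k=\sigma_kb+O(h^2)\quad\text{under }u^\sigma.\tag{5}
$$

All our targets have tracks $y(t)=(Y_1,Y_2+\eta(t))$ with $|\eta|\le h^j$. For any control $u$, let $z_u^-$ be the value of $z_u$ for the mirrored curve $(q_1,-q_2)$, and put $D_u=(z_u-z_u^-)/2$. The function $z_0=(z_{u^\sigma}+z^-_{u^\sigma})/2$ does not depend on $\sigma$, and $z_{u^\sigma}=z_0+D_{u^\sigma}$.

**Lemma 5.** *Let $D_u^0(Y)$ be the value of $D_u$ for $\eta=0$, and let*
$$
\Xi(q,Y)=\tfrac12\int_{-1}^1\partial_2^2\tilde r(q_1-Y_1,aq_2-Y_2)\,da.
$$
*For every control,*
$$
D_u=D_u^0(Y)-\int_0^1q_2\,\eta\,\Xi(q,Y)\,dt+O\big(h^{2j}\|q_2\|_{L_2}(1+|Y|)^{-2}\big).\tag{6}
$$
*Moreover, $D^0_{u^\sigma}(Y)=O(h^{s+1}(1+|Y|)^{-2})$ for every $\sigma$.*

**Proof.** We have
$$
D_u=\tfrac12\int_0^1q_2\int_{-1}^1\partial_2\tilde r(q_1-Y_1,aq_2-Y_2-\eta)\,da\,dt.
$$
Taylor's theorem in $\eta$ gives (6).

A swerve that starts at abscissa $a$ contributes $\pm g(a)$ to $D^0_{u^\sigma}$, according to its side. It has duration $O(h)$ and offset $O(h^m)$, so each derivative of $g$ is $O(h^{m+1}(1+|Y|)^{-2})$ for bounded $a$. The starting abscissae are equally spaced, with spacing $O(h)$. By (4) with $l=j+1$, each cell contributes $O(h^{s+2}(1+|Y|)^{-2})$. There are $1/h$ cells. □

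Let $\mathcal T$ be the set of functions $t^{j+1}(1-t)^{j+1}p(t)$ on $[0,1]$, extended by zero, where $p$ is a polynomial with rational coefficients. It is dense in $L_2(0,1)$, and its elements have rational inner products with $b$. Fix $\phi_0\in\mathcal T$ with $\langle\phi_0,b\rangle=1$.

**Proof of the lower bound in Theorem 3(a).** Put $n=2M$. For an absolute integer $A_0$, there are vectors $\zeta_k\in\{\pm1\}^n$, $0\le k<A_0n$, such that
$$
\frac1{A_0n}\sum_k|\zeta_k\cdot g|\ge\frac{|g|}4\qquad\text{for all }g\in\mathbb R^n.\tag{7}
$$
This is a standard random embedding (Schechtman, 1981), and we recall the argument. For random signs and a fixed unit vector $g$, the variable $|\zeta_k\cdot g|$ is subgaussian with mean in $[3^{-1/2},1]$. The left side of (7) thus lies in $[1/2,2]$, except with probability $2e^{-cA_0n}$. For large $A_0$, some choice of signs has this property on a whole $1/10$-net of the unit sphere with at most $21^n$ points. The left side is a seminorm, so on the sphere it is at most $20/9$ and at least $1/2-2/9>1/4$.

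Choose $Y$ with $\partial_2^2\tilde r(-Y)\ne0$. There is $t_1\in(0,1]$ such that $|\Xi(q(t),Y)|\ge c$ for $t\le t_1$ and all controls. Let $N=\lceil A_0n/t_1\rceil$. Take $n$ equally likely targets with this $Y$ and with
$$
\eta_i(t)=\kappa h^j\sum_{k<A_0n}\zeta_{k,i}\,\phi_0(t/h-k),\qquad i=1,\dots,n.
$$
For a small fixed $\kappa>0$, these tracks are admissible and $|\eta_i|\le h^j$. By (5) and Lemma 5,
$$
D_{u^\sigma}(i)=-\kappa h^{s+1}\sum_{k<A_0n}\sigma_k\,\Xi_k\,\zeta_{k,i}+O(h^{s+1}),
$$
where $\Xi_k=\Xi(q(kh),Y)$ does not depend on $\sigma$. In particular $D_{u^\sigma}=O(h^s)$, so the same formula holds for $\sinh D_{u^\sigma}(i)$.

Let an $M$-node rule give total weight $\alpha_i$ to target $i$, and put $g_i=(\alpha_i-1/n)e^{-z_0(i)}$. At least $n/2$ of the $\alpha_i$ vanish, so $|g|\ge cn^{-1/2}$. The values of $J^M-J$ at $u^{\pm\sigma}$ are $\sum_ig_ie^{\mp D_{u^\sigma}(i)}$. The error of the rule is therefore at least $|\sum_ig_i\sinh D_{u^\sigma}(i)|$.

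Choose $\sigma_k$ to be the sign of $\Xi_k\,\zeta_k\cdot g$. By (7), the error is at least
$$
h^{s+1}\Big(c\sum_k|\zeta_k\cdot g|-C\sum_i|g_i|\Big)\ge h^{s+1}|g|\,(cn-C\sqrt n).
$$
For large $M$ this exceeds $cM^{-s-1/2}$. The remaining values of $M$ are covered because $E_M$ is nonincreasing. □

For part (b) we need a finite set of tests that forces each $\xi_k$ to be close to a multiple of $b$.

**Lemma 6.** *For all $A,\delta>0$ there are $\phi_1,\dots,\phi_\ell\in\mathcal T$, orthogonal to $b$, such that*
$$
\sum_{i=1}^\ell\langle g,\phi_i\rangle^2\ge A\min_{|a|\le1}\|g-ab\|^2-\delta\qquad\text{for all }g\in\mathcal K.
$$

**Proof.** The map $\phi\mapsto\phi-\langle\phi,b\rangle\phi_0$ shows that $\mathcal T\cap b^\perp$ is dense in $b^\perp$. Enumerate this countable set as $\phi_1,\phi_2,\dots$. Suppose that for each $\ell$ the inequality fails for some $g_\ell\in\mathcal K$. Then $\min_{|a|\le1}\|g_\ell-ab\|^2>\delta/A$.

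Put $R_\ell=\max(1,\|g_\ell\|)$. Subsets of $\mathcal K$ that are bounded in $L_2$ are precompact in $L_2$. Along a subsequence, therefore, $g_\ell/R_\ell\to g$ and $R_\ell\to R\in[1,\infty]$. The limit satisfies $|g^{(m)}|\le1/R$ and $\langle g,\phi_i\rangle^2\le A$ for every $i$.

The enumerated set is closed under integer multiples, so $g$ is orthogonal to it. Hence $g=ab$, and $|a|\le1/R$ because $|b^{(m)}|=1$. If $R=\infty$, then $g=0$, although $\|g\|=1$. If $R<\infty$, then $g_\ell\to Rab$ with $|Ra|\le1$. Both cases are contradictory. □

**Proof of the lower bound in Theorem 3(b).** Take a graph with $n$ vertices and degrees at most $\Delta$. Form $\lceil\log n\rceil$ disjoint copies, numbered consecutively, and identify their $N=n\lceil\log n\rceil$ vertices with the cells. Adjacent cells of this graph are at time distance $o(1)$. Let $\mathcal E$ be its edge set and $\mathrm{MC}$ its maximum cut. It suffices to compute $\mathrm{MC}$ to within $\delta_0N$. All limits below are taken as $n\to\infty$, uniformly over graphs and over the controls considered.

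*Step 1: a quadratic form.* Fix a rational $\gamma>0$ with $\gamma^2\Delta\le\|b\|^2$. On $L_2(0,N)$ define
$$
Q_0(\xi)=\gamma^2\sum_{kl\in\mathcal E}\langle\xi_k+\xi_l,\phi_0\rangle^2-\|\xi\|^2.
$$
Its norm is at most a constant $C_2$. Apply Lemma 6 with $\delta=\gamma^2\delta_0$ and $A=C_2^2\|b\|^2/\delta+C_2+1$. Let $\varphi_1,\varphi_2,\dots$ enumerate the $O(N)$ functions
$$
\phi_i(\cdot-k)\quad(1\le i\le\ell,\ 0\le k<N),\qquad\gamma\big[\phi_0(\cdot-k)+\phi_0(\cdot-l)\big]\quad(kl\in\mathcal E).
$$
Their supports have bounded overlap. Put $Q(\xi)=\sum_i\langle\xi,\varphi_i\rangle^2-\|\xi\|^2$.

For $\sigma\in[-1,1]^N$, write $\sigma b$ for the function with pieces $\sigma_kb$. Then
$$
Q(\sigma b)=Q_0(\sigma b)=\gamma^2\sum_{kl\in\mathcal E}(\sigma_k+\sigma_l)^2-\|b\|^2\sum_k\sigma_k^2.
$$
This is concave in each $\sigma_k$, so its minimum $Q^*$ is attained at a sign vector. With $\mathbf 1=(1,\dots,1)$, it follows that
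$$
Q(\mathbf 1b)-Q^*=4\gamma^2\,\mathrm{MC}.\tag{8}
$$

Now let all $\xi_k$ belong to $\mathcal K$. Write $\xi=\sigma b+e$, with $\sigma\in[-1,1]^N$ chosen to minimize $\|e\|$. We have
$$
Q_0(\xi)\ge Q^*-2C_2\|b\|\sqrt N\|e\|-C_2\|e\|^2\ge Q^*-\delta N-(A-1)\|e\|^2.
$$
Adding the inequalities of Lemma 6 over the cells gives the first of the bounds
$$
Q(\xi)\ge Q^*-2\delta N+\|e\|^2,\qquad\|\xi\|^2\le2N\|b\|^2+2\|e\|^2.\tag{9}
$$
The second is the triangle inequality.

*Step 2: the target distribution.* Fix a rational $\rho\in(0,1)$ with $\theta(2s+1+3\rho)<1$, and let $R=\lceil N^\rho\rceil$. For $\omega=(Y,\omega_3)\in\Omega=[-R,R]^2\times[0,2\pi]$, define
$$
\eta(t,\omega_3)=\kappa h^j\sum_i\cos\big((2i-1)\omega_3\big)\,\varphi_i(t/h).
$$
For a small fixed rational $\kappa>0$, the tracks are admissible and $|\eta|\le h^j$. This remains true if the cosines are replaced by any numbers in $[-1,1]$. Put
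$$
r_0=\int_{\mathbb R^2}\tilde r,\qquad r_2=\int_{\mathbb R^2}(\partial_2^2\tilde r)^2,\qquad\Lambda=\tfrac14\kappa^2r_2h^{2s+2},\qquad\lambda=\frac{\Lambda}{r_0h^{2m+1}}.
$$
Both $r_0$ and $r_2$ are positive. The number $\lambda$ is of order $h^{2j+1}$, so $\lambda R^2\to0$. Define
$$
d\mu=(1+\lambda Y_2^2)\,dY\,\frac{d\omega_3}{2\pi},\qquad dP=\frac{e^{z_0}\,d\mu}{\mathcal Z},
$$
where the normalizing constant $\mathcal Z$ is of order $R^2$. With this prior, the maneuvers $u^\sigma$ leave a nearly flat posterior, as an optimal allocation of effort does in classical search theory (Stone, 1975).

We compute $\int z_u\,d\mu$. Extending the $Y$-integral to the whole plane changes it by less than any power of $h$. Since $\tilde r$ is even and $\eta$ has mean zero, the extended integral equals a constant independent of $u$ plus
$$
\lambda r_0\int_0^1q_2^2\,dt=\Lambda\|\xi\|^2.
$$
Let $\chi(a)=e^{-a}-1+a\ge0$. From $\mathcal ZJ(u)=\int e^{-(z_u-z_0)}d\mu$ we obtain
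$$
\mathcal ZJ(u)=J_0-\Lambda\|\xi\|^2+\int\chi(z_u-z_0)\,d\mu+o(\Lambda),\tag{10}
$$
where $J_0$ does not depend on $u$.

*Step 3: controls near the axis.* Write $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$. The map $(Y_2,\omega_3)\mapsto(-Y_2,\omega_3+\pi\bmod 2\pi)$ mirrors the tracks. It preserves $\mu$ and $z_0$, and it exchanges $z_u$ and $z_u^-$. Thus $D_u$ is the odd part of $z_u-z_0$, and
$$
\|z_u-z_0\|_\mu\ge\|D_u\|_\mu,\tag{11}
$$
with equality for $u=u^\sigma$.

Consider controls with $\sup|q_2|=o(1)$, and let $D_u^1$ be the integral term in (6). By orthogonality of the cosines,
$$
\|D_u^1\|_\mu^2=\tfrac12\kappa^2h^{2s+2}\sum_i\Big\|\int_0^N\xi(t)\varphi_i(t)\,\Xi(q(ht),\cdot)\,dt\Big\|_\mu^2.
$$
On the support of $\varphi_i$, the position $q(ht)$ stays within $o(1)$ of a single point of the axis. There $\Xi(q(ht),\cdot)$ is within $o(1)$, in $L_2(\mu)$, of one translate of $\partial_2^2\tilde r$. The squared norm of this translate is $r_2+o(1)$. Using the bounded overlap of the supports, we get
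$$
\tfrac12\|D_u^1\|_\mu^2=\Lambda\Big(\sum_i\langle\xi,\varphi_i\rangle^2+o(\|\xi\|^2)\Big).\tag{12}
$$
The sum on the right is $O(\|\xi\|^2)$.

The remainder in (6) has squared norm $O(h^{4j+2m+1}\|\xi\|^2)$. This is $o(\Lambda\|\xi\|^2)$ because $j\ge1$. The term $D_u^0$ does not depend on $\omega_3$, so it is orthogonal to $D_u^1$. Hence
$$
\|D_u\|_\mu^2\ge\|D_u^1\|_\mu^2-o(\Lambda\|\xi\|^2).\tag{13}
$$

For $u=u^\sigma$ we have $\|\xi\|^2=O(N)$, and Lemma 5 gives $\|D_u^0\|_\mu^2=O(\Lambda)$. Thus $\|D_u\|_\mu^2=\|D_u^1\|_\mu^2+o(\Lambda N)$. In addition $D_u\to0$ uniformly, and $\chi(a)\sim a^2/2$ as $a\to0$. By (5), (10) and (12),
$$
\mathcal ZJ(u^\sigma)=J_0+\Lambda\big(Q(\sigma b)+o(N)\big).\tag{14}
$$

*Step 4: all competitive controls.* Let $u$ be any control with $J(u)\le J(u^{\mathbf 1})$. By (10) and (14),
$$
\int\chi(z_u-z_0)\,d\mu\le\Lambda\|\xi\|^2+O(\Lambda N)=O(\lambda+\Lambda N)\to0.\tag{15}
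$$
We claim that $\sup|q_2|\to0$ and $\sup|z_u-z_0|\to0$.

Take any sequence of graphs and such controls. By the Arzelà–Ascoli theorem, along a subsequence $q$ converges uniformly to a curve $q^\infty$. The paths of $u^{\mathbf 1}$ converge to a curve $\bar q$ on the axis. Then $z_u-z_0$ converges uniformly to
$$
W(Y)=\int_0^1\big[\tilde r(q^\infty(t)-Y)-\tilde r(\bar q(t)-Y)\big]dt.
$$
By (15), $W=0$. The function $W$ is the convolution of $\tilde r$ with the difference of the occupation measures of the two curves. The Fourier transform of $\tilde r$ is nonzero near the origin, and that of a compactly supported measure is analytic. The two occupation measures are therefore equal, and $q^\infty$ lies on the axis. This proves the claim.

We may now use $\chi(a)\sim a^2/2$ and (11)–(13) in (10). Together with (9), this yields
$$
\mathcal ZJ(u)\ge J_0+\Lambda\big(Q(\xi)-o(N+\|\xi\|^2)\big)\ge J_0+\Lambda\big(Q^*-2\delta N-o(N)\big).
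$$
Combining this bound with (8) and (14), and recalling that $\delta=\gamma^2\delta_0$, we find
$$
\left|\frac{\mathcal Z\,\big(J(u^{\mathbf 1})-\inf J\big)}{4\gamma^2\Lambda}-\mathrm{MC}\right|\le\frac{\delta_0N}2+o(N).\tag{16}
$$

*Step 5: the reduction.* Put $\epsilon=h^{2s+1}R^{-3}$, so that $\epsilon=o(\Lambda N/\mathcal Z)$. The tracks are uniformly Lipschitz in $\omega$, since $|\partial_{\omega_3}\eta|\le Ch^jN\le C$. The logarithm of the density of $P$ is also uniformly Lipschitz.

Replace $P$ by its discretization on a grid of mesh $O(\epsilon)$. Round the cosines to rational numbers with absolute error $O(\epsilon)$, and the probabilities with relative error $O(\epsilon)$. This changes $J$ by $O(\epsilon)$, uniformly in $u$, and gives a valid input of length $N^{O(1)}$.

This input can be computed in time $N^{O(1)}$ by quadrature and finite differences. So can $J(u^{\mathbf 1})$ to within $\epsilon$, and $\mathcal Z/\Lambda$ to within relative error $o(1)$. By (16), the optimal value to within $\epsilon$ then determines $\mathrm{MC}$ to within $\delta_0N$, for large $n$. An algorithm with the excluded running time would do this in time $\exp(O(N^{\theta(2s+1+3\rho)}))$. Since $N=n\lceil\log n\rceil$ and $\theta(2s+1+3\rho)<1$, this contradicts the Fact. □

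**Remark 4.** The lower bounds are worst-case statements, and the hard distributions depend on $M$ or $\epsilon$. In (b) the target region grows like an arbitrarily small power of $1/\epsilon$. Before discretization, the hard instance has only three uncertain parameters and a continuous density.

## 6. Conclusions

For planar search with a smooth, rapidly decreasing radial sensor and the vehicles of Example 1, accuracy $\epsilon$ requires $\epsilon^{-2/(2s+1)+o(1)}$ scenarios in the worst case. Under ETH, a global solution requires time $\exp(\epsilon^{-1/(2s+1)+o(1)})$. Both bounds are attained. The exponents depend on the relative degree of the vehicle and the smoothness of the target's motion, and they do not depend on the dimension of the uncertainty. The upper bounds extend to Problem B under Assumptions 1–2 and the stated conditions on $G$.

We have not treated uncertain dynamics or uncertain integrands that depend explicitly on the control. The constants in Theorem 2 are large and grow with the state dimension. A practical method based on the certificate (3) remains to be developed.
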